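# How Much Can Balance Buy? Minimax Exponents for Off-Policy Evaluation under Smooth Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation balancing bounds the error of model-based policy evaluation by a fitting error plus a distance between the target occupancy and the data distribution. It has been proposed as a way around the curse of horizon. We determine what balance can achieve for deterministic, locally invertible $C^k$ dynamics ($k\ge2$) on the $d$-dimensional torus. There are $A$ actions, the one-step expansion is at most $L>1$, the termination rule is smooth and known, and the data are $n$ independent transitions from uniform states.

Let $d\ge2$, fix a discount $\gamma$ close enough to one, and allow regularity constants that are a sufficiently large polynomial in $H=1/(1-\gamma)$ and $\log n$. With a bounded occupancy ratio, the minimax error is $n^{-\theta+o(1)}$, where
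$$\theta=\frac kd\left(\frac{\log(1/\gamma)}{\log L}+\frac{\log(1/\gamma)}{\log(AL^{d-1}/\gamma)}\right).$$
The exponent is the same if the ratio is within any fixed positive tolerance of one. Without a bound on the ratio, the second summand disappears. For $A=1$ and long horizons, balance therefore lowers the exponent of $1/\varepsilon$ in the sample complexity from about $dH\log L/k$ to about $(d-1)H\log L/k$. Plain interpolation attains these exponents, and no representation improves them.

## 1 Introduction

Off-policy evaluation (OPE) estimates the return of a policy from previously collected transitions. Trajectory importance sampling can need exponentially many samples in the horizon. Methods based on the discounted occupancy replace its product of ratios by a single comparison between two distributions (Liu et al., 2018a; Nachum et al., 2019).

Lee, Lee & Kim (2021) bring this idea to model learning. Their framework, RepB-SDE, rests on an inequality of the form
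$$|R^\pi-\widehat R^\pi|\le \text{model error on the data}+B_\phi\,\mathrm{IPM}_{\mathcal G}(d^\pi_\phi,d^{\mathcal D}_\phi).\tag{1}$$
The integral probability metric (IPM) compares the occupancy with the data distribution in a learned representation $\phi$. They argue that the resulting objective avoids the curse of horizon, and they expect $B_\phi$ to be small for an accurate model of smooth dynamics.

We examine this expectation under favorable conditions. Transitions are noiseless and smooth, and the dimension is fixed. The data may be nearly balanced in the original state space, and hence in every representation. Our results are as follows, for the class defined in Section 3 and up to factors polynomial in $H$, the regularity constant and logarithms.

- **A sharper error bound.** Without coverage, a uniform prediction error $\delta$ gives a return error of at most $\delta^\alpha$, where $\alpha=\log(1/\gamma)/\log L$. A bounded occupancy improves this to $\delta^{\alpha+\beta}$ for an explicit $\beta$, plus a term linear in the error of the model's derivative. Imbalance $\eta$ contributes a further factor $\eta^{1-\beta}$ to the first term (Theorem 4.1).
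- **A matching example.** For $d\ge2$, the exponent $\alpha+\beta$ cannot be improved at any positive imbalance (Theorem 4.2). It is of order $1/H$.
- **Minimax exponents.** For $d\ge2$ and long horizons, we obtain matching exponents over all estimators, with and without coverage (Theorems 4.3 and 4.4). At any fixed positive imbalance, $e^H$ transitions can leave an error of $1/\mathrm{poly}(H)$.

## 2 Related Work

**Balanced representations.** Inequality (1) descends from Shalit et al. (2017) and Liu et al. (2018b). Johansson et al. (2019) study the limits of invariant representations in domain adaptation. The obstruction here comes from the dynamics and applies to every estimator.

**Evaluation under coverage.** Doubly robust estimators avoid the curse of horizon when the value function and the occupancy ratio can be learned fast enough (Kallus & Uehara, 2022). Their error is a product of two errors, and our exponent $\alpha+\beta$ has a similar origin. Foster et al. (2022) and Jia et al. (2024) prove hardness under concentrability using large state spaces without geometric structure. We keep the dimension fixed and impose smoothness.

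**Lipschitz dynamics.** The usual simulation lemma, sharpened by Lobel & Parr (2024), uses total variation. Asadi et al. (2018) give a Wasserstein version when $\gamma L<1$. The closest earlier result is due to Maran et al. (2023). They prove that value functions are Hölder continuous with every exponent below $\min\{1,\alpha\}$, and that $\alpha$ cannot be exceeded in the resulting performance bound. The first case of Theorem 4.1 is essentially their bound, and the other two show that coverage takes it past that limit. Maran et al. (2024) prove exponential horizon dependence for regret in Lipschitz MDPs, without a balance condition.

**Sources of the techniques.** Differentiating a transfer operator goes back to Lasota & Yorke (1973). Hölder stability of invariant measures is known for uniformly hyperbolic maps (e.g., Boukhecham & Kloeckner, 2023). We use coverage in place of hyperbolicity. Our example is a Loschmidt echo, in which a chaotic evolution is reversed after a small perturbation (Peres, 1984; Prosen & Žnidarič, 2002). It stores digits with baker's maps, as in Moore (1990). Hiding a bit in a parity, Le Cam's method, and local polynomial interpolation estimates (Wendland, 2004) are standard.

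## 3 Preliminaries

Fix integers $d,A\ge1$ and $k\ge2$, and a real number $L>1$. Throughout,
$$\max\{1/2,L^{-1/2}\}\le\gamma<1,\qquad H=1/(1-\gamma).$$

The state space is $\mathcal S=\mathbb R^d/\mathbb Z^d$, and the initial state has density $d_0$. In state $s$, the agent receives $r(s)\in[0,1]$ and draws $a\sim\pi(\cdot|s)$ from $\{1,\dots,A\}$. With probability $q(s)$ the episode continues from $T_a(s)$, and otherwise it terminates. The case $A=1$ describes a deterministic policy in closed loop.

We call $(d_0,r,q,\pi)$ the *known components*. Only the maps $T_a$ are unknown. For $K\ge2$, an MDP is **$K$-regular** if:

1. The functions $d_0,r,q,\pi(a|\cdot)$ are $C^1$ with gradients bounded by $K$, and $\pi\ge1/K$.
2. Each $T_a$ is $C^k$, with partial derivatives of orders $1,\dots,k$ bounded by $K$.
3. On $\operatorname{supp}q$, the operator norms satisfy $\|DT_a\|\le L$ and $\|(DT_a)^{-1}\|\le K$.

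Write $p_a=q\,\pi(a|\cdot)$. Functions and densities evolve under the adjoint operators
$$Ug=\sum_ap_a\,(g\circ T_a),\qquad Pf(z)=\sum_a\ \sum_{s\in\operatorname{supp}q:\,T_as=z}\frac{p_a(s)f(s)}{|\det DT_a(s)|}.$$
Each $T_a$ is a local diffeomorphism near $\operatorname{supp}q$, so $P$ preserves $C^0$ and $C^1$. The discounted occupancy and the normalized return are
$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP^td_0,\qquad R^\pi=\int r\,d^\pi .$$

**Data and balance.** The dataset consists of $n\ge3$ independent triples $(s,a,T_a(s))$, with $s$ uniform and $a\sim\pi(\cdot|s)$. The distribution shift is therefore in the states. The successor is recorded even on a terminating step.

An MDP is **covered** if $d^\pi\le K$. For $\eta\in(0,1]$, it is **$\eta$-balanced** if
$$\operatorname{ess\,sup}d^\pi\le(1+\eta)\operatorname{ess\,inf}d^\pi .$$
In that case the occupancy, conditioned on nontermination, has density within $1\pm\eta$ relative to the data. Balanced MDPs are covered.

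Let $\mathfrak R_n^{\rm all}$, $\mathfrak R_n^{\rm cov}$ and $\mathfrak R_n^{\eta}$ be the minimax values of $\mathbb E|\widehat R-R^\pi|$ over all, covered and $\eta$-balanced $K$-regular MDPs, respectively. The estimator is given the known components.

**Notation.** Set
$$\Gamma=\frac{AL^{d-1}}\gamma,\qquad\alpha=\frac{\log(1/\gamma)}{\log L},\qquad\beta=\min\left\{\frac12,\frac{\log(1/\gamma)}{\log\Gamma}\right\},$$
$$\theta_0=\frac kd\,\alpha,\qquad\theta=\frac kd(\alpha+\beta).$$
We have $\alpha\le1/2$, and the cap on $\beta$ is inactive for $d\ge2$.

Positive constants $c,C,C_0$ depend only on $d,k,A,L$, and $c,C$ may change between occurrences. We put $Z=H\log(1/\delta)$ in statements about a model error $\delta$, and $Z=H\log n$ in statements about samples. The notation $X\lesssim Y$ means $X\le(KZ)^CY$.

## 4 The Value of Balance

### 4.1 Sharp error bound for model-based evaluation

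We first bound the error of a given model. All proofs are in Appendix A.

**Theorem 4.1.** *Let $M$ and $\widehat M$ be $K$-regular MDPs with the same known components. Suppose $\widehat T_a=T_a+e_a$, where $e_a:\mathcal S\to\mathbb R^d$ satisfies $|e_a|\le\delta$ and $\|De_a\|\le\delta_1$, with $0<\delta\le\min\{\delta_1,1/3\}$. Then*
$$|R^\pi-\widehat R^\pi|\lesssim\begin{cases}\delta^\alpha&\text{always},\\ \delta_1+\delta^{\alpha+\beta}&\text{if }M\text{ is covered},\\ \delta_1+\eta^{1-\beta}\delta^{\alpha+\beta}&\text{if }M\text{ is }\eta\text{-balanced}.\end{cases}$$

The exponents come from two waiting times. A displacement $\delta$ needs about $\log(1/\delta)/\log L$ steps to become visible in the reward, which costs a discount factor $\delta^\alpha$. Before the displacement occurs, the state density must also have developed structure at scale $\delta$, since otherwise moving it changes little.

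Coverage limits how fast this structure can form, because it bounds the Jacobian from below. Contraction in one direction must then be offset by expansion in the other $d-1$ directions, by branching over actions, or by discounting. This permits a rate of $\Gamma$ per step and costs a further factor $\delta^\beta$.

**Theorem 4.2.** *Let $d\ge2$, $\delta\in(0,1/3]$, $\eta\in(0,1]$ and $K\ge Z^{C_0}$. There are two $K$-regular, $\eta$-balanced MDPs with the same known components, whose transition maps differ by at most $\delta$ in $C^k$ norm, such that*
$$|R^\pi-\widehat R^\pi|\ge Z^{-C}\eta\,\delta^{\alpha+\beta}-Z^C\delta .$$

**Comparison with RepB-SDE.** Take any representation $\phi$ and any class $\mathcal G$ normalized so that $|g|\le1$. In an $\eta$-balanced MDP, the IPM between the normalized occupancy and the data is at most $\eta$.

Suppose an inequality of the form (1) holds with a fitting term of order $Z^C\delta$. On the pair in Theorem 4.2, its coefficient must satisfy
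$$B_\phi\ge Z^{-C}\delta^{\alpha+\beta}-Z^C\delta/\eta,$$
even if $\phi$ depends on the true MDP. Since $\alpha+\beta\le C/H$, a model error of $e^{-H}$ still leaves $B_\phi\ge H^{-C}$ for fixed $\eta$ and large $H$. Conversely, Theorem 4.1 attains the coefficient $\delta^{\alpha+\beta}$ when imbalance is measured by $\eta$. Its extra factor $\eta^{-\beta}$ is bounded when $d\ge2$ and $\eta\ge e^{-H}$.

This does not contradict the theorems of Lee et al. Their fitting term uses total variation, which is maximal wherever a deterministic prediction is inexact. Our results concern fit measured by the distance between predicted and true states, as in their OPE experiments.

### 4.2 Minimax rates

The *interpolation estimator* chooses a $K$-regular MDP that has the given known components and reproduces the observed transitions. It outputs the return of that MDP. It performs no balancing, and we make no claim about its computational cost.

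**Theorem 4.3.** *The interpolation estimator attains*
$$\mathfrak R_n^{\rm all}\lesssim n^{-\theta_0},\qquad\mathfrak R_n^{\rm cov}\lesssim n^{-\theta}+n^{-(k-1)/d},\qquad\mathfrak R_n^\eta\lesssim\eta^{1-\beta}n^{-\theta}+n^{-(k-1)/d}.$$

For $d=A=1$ we have $\beta=1/2$, so coverage gives a sample complexity polynomial in $H$, $K$ and $1/\varepsilon$. In every higher dimension this fails.

**Theorem 4.4.** *Let $d\ge2$, $\eta\in(0,1]$ and $K\ge Z^{C_0}$. Put $\Xi=Z^{-C}\exp(-C\sqrt{\log n}/H)$. Then*
$$\mathfrak R_n^{\rm cov}\ge\mathfrak R_n^\eta\ge\Xi\,\eta\,n^{-\theta}-Z^Cn^{-(k-1)/d},$$
$$\mathfrak R_n^{\rm all}\ge\Xi\,n^{-\theta_0(1+C/\log Z)}-Z^Cn^{-(k-1)/d}.$$

The constants do not depend on $\gamma$. Taking $n=\lceil e^H\rceil$ gives $\mathfrak R_n^\eta\ge\eta H^{-C}$ for fixed $\eta$ and large $H$, with $K$ polynomial in $H$. Letting $n\to\infty$ in the two theorems gives the exact exponents.

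**Corollary 4.5.** *Fix $d\ge2$, $\eta\in(0,1]$, and $\gamma$ close enough to one that $\alpha+\beta<1-1/k$. Let $K=(H\log n)^{C_1}$ for a fixed $C_1\ge C_0$. As $n\to\infty$,*
$$\mathfrak R_n^{\rm all}=n^{-\theta_0+o(1)},\qquad\mathfrak R_n^{\rm cov}=n^{-\theta+o(1)},\qquad\mathfrak R_n^\eta=n^{-\theta+o(1)}.$$

The reciprocals of these exponents are the powers of $1/\varepsilon$ in the sample complexity. With $D=d+\log_LA$, as $\gamma\to1$,
$$\frac1{\theta_0}\sim\frac{dH\log L}{k},\qquad\frac1\theta\sim\frac{D-1}{D}\cdot\frac{dH\log L}{k}.$$
For a deterministic policy, coverage thus saves one dimension, and near-perfect balance saves no more. The saving shrinks as the policy randomizes over more actions.

## 5 Conclusion and Future Work

For the smooth deterministic systems studied here, coverage improves the exponent of the simulation lemma from $\alpha$ to $\alpha+\beta$. For $d\ge2$ and long horizons, the improvement is sharp and determines the minimax exponent. It leaves an exponential dependence on the horizon that no balancing objective removes.

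The lower bounds use termination, independent transitions, and a regularity constant polynomial in $H\log n$. We have not shown that the same exponents are optimal for fixed $K$ or without termination. It would also be useful to determine how process noise changes them.

## A Proofs

### A.1 Upper bounds

In the setting of Theorem 4.1, let $r_\tau=\widehat U^\tau r$ and $\Delta_\tau=(U-\widehat U)r_\tau$. The resolvent identity gives
$$R^\pi-\widehat R^\pi=\sum_{\tau\ge0}\gamma^{\tau+1}\int d^\pi\Delta_\tau.\tag{2}$$

**Lemma A.1.** *We have $|\Delta_\tau|\le\min\{1,K^C\delta(\tau+1)L^\tau\}$. Moreover, for every $F\in C^1(\mathcal S)$,*
$$\Big|\int F\Delta_\tau\Big|\le K^C\big(\delta_1\|F\|_1+\delta\|\nabla F\|_1\big).$$

*Proof.* We have $0\le r_\tau\le1$ and $\|\nabla r_{\tau+1}\|_\infty\le2AK+L\|\nabla r_\tau\|_\infty$. These imply the first claim.

The second claim follows from $|\Delta_\tau|\le1$ if $\delta_1>1/(2K)$. Otherwise fix $a$ and put $T^\lambda=T_a+\lambda e_a$ for $\lambda\in[0,1]$. On $\operatorname{supp}q$, the matrix $DT^\lambda$ has an inverse of norm at most $2K$. The field $Y=(DT^\lambda)^{-1}e_a$ therefore satisfies $|Y|\le2K\delta$ and $|\operatorname{div}Y|\le K^C\delta_1$ there. Since $\partial_\lambda(r_\tau\circ T^\lambda)=\nabla(r_\tau\circ T^\lambda)\cdot Y$, integration by parts gives
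$$\int Fp_a\,(r_\tau\circ\widehat T_a-r_\tau\circ T_a)=-\int_0^1\!\!\int(r_\tau\circ T^\lambda)\operatorname{div}(Fp_aY)\,ds\,d\lambda .$$
Expand the divergence and sum over $a$. ∎

The next lemma turns coverage into regularity of the state density.

**Lemma A.2.** *Let $t\ge0$ and $f\in C^1(\mathcal S)$, with $|f|\le1$ and $\gamma^tP^t|f|\le V$. Then $P^tf=\sum_\zeta F_\zeta$, where $\zeta$ ranges over $1,\frac12,\frac14,\dots$, each $F_\zeta$ is $C^1$, and*
$$\|F_\zeta\|_1\le2\zeta,\qquad\|\nabla F_\zeta\|_1\le K^CV\,(t+\|\nabla f\|_1)\,\Gamma^t/\zeta .$$

*Proof.* For an action word $w=(a_0,\dots,a_{t-1})$, let $T_w$ be the composed map, $J_w=|\det DT_w|$, and $s_0=s,s_1,\dots,s_t$ the orbit of $s$. Put
$$p_w(s)=\prod_{j<t}p_{a_j}(s_j),\qquad W_w(s)=f(s)\prod_{j<t}q(s_j).$$
Choose a smooth even $\chi:\mathbb R\to[0,1]$, supported in $\{1/2\le|v|\le2\}$, with $\sum_\zeta\chi(v/\zeta)=1$ for $0<|v|\le1$. Define
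$$F_\zeta(z)=\sum_w\ \sum_{s:\,T_ws=z}\chi\big(W_w(s)/\zeta\big)\frac{f(s)p_w(s)}{J_w(s)} .$$
Each summand is compactly supported in $\{W_w\neq0\}$, where $T_w$ is a local diffeomorphism. Hence $F_\zeta\in C^1$. The action probabilities of the words sum to one, so a change of variables gives $\|F_\zeta\|_1\le2\zeta$.

Now differentiate a summand along a local inverse branch. Let $w_j=(a_j,\dots,a_{t-1})$. Every invertible $d\times d$ matrix satisfies $\|G^{-1}\|\le\|G\|^{d-1}/|\det G|$, so
$$\|\partial s_j/\partial z\|\le L^{(d-1)t}/J_{w_j}(s_j).$$
On the support of the summand, $|f(s)|$ and every $q(s_j)$ are at least $\zeta/2$. The logarithmic gradient of $f$ is therefore at most $2|\nabla f|/\zeta$. Those of $q$, $\pi(a|\cdot)$ and $|\det DT_a|$ are at most $K^C/\zeta$. Changing variables back to $s$ yields
$$\|\nabla F_\zeta\|_1\le\frac{K^CL^{(d-1)t}}\zeta\sum_w\int_{p_w>0}|f|\,p_w\left(\frac{|\nabla f|}{J_w}+\sum_{j<t}\frac1{J_{w_j}(s_j)}\right)ds .$$

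The quantity $|f|p_w/J_w$ is one of the nonnegative terms of $P^t|f|(T_ws)$, so it is at most $V\gamma^{-t}$. The first term in parentheses thus contributes at most $A^tV\gamma^{-t}\|\nabla f\|_1$.

For the term with index $j$, summing over the first $j$ actions gives
$$\sum_{v\in\{1,\dots,A\}^{t-j}}\int_{p_v>0}\frac{(P^j|f|)(y)\,p_v(y)}{J_v(y)}\,dy .$$
Each integrand is at most $P^t|f|(T_vy)\le V\gamma^{-t}$, so this sum is at most $A^tV\gamma^{-t}$. ∎

**Proof of Theorem 4.1.** Let $N=\lceil CH\log(H/\delta)\rceil$. In (2), the terms with $\tau>N$ sum to at most $\delta$. By Lemma A.1, each remaining term is $\lesssim\gamma^\tau(\delta L^\tau)^\alpha=\delta^\alpha$. This proves the first case.

Suppose next that $f$ satisfies the hypotheses of Lemma A.2 for all $t$, with $V\lesssim1$. We claim that
$$\sum_{t,\tau\ge0}\gamma^{t+\tau}\Big|\int(P^tf)\Delta_\tau\Big|\lesssim\delta_1+G^\beta\delta^{\alpha+\beta},\qquad G=1+\|\nabla f\|_1.\tag{3}$$
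Decompose $P^tf$ by Lemma A.2. The terms with $t+\tau>N$ or $\zeta<\delta$ contribute $\lesssim\delta$ in total. There are $\lesssim1$ remaining triples $(t,\tau,\zeta)$. For each of them, the two lemmas give
$$\Big|\int F_\zeta\Delta_\tau\Big|\lesssim\delta_1+\min\{\zeta,\ \zeta\delta L^\tau,\ \delta G\Gamma^t/\zeta\}\le\delta_1+\zeta^{1-2\beta}G^\beta\delta^{\alpha+\beta}L^{\alpha\tau}\Gamma^{\beta t}.$$
The last step takes a geometric mean with weights $1-\alpha-\beta$, $\alpha$ and $\beta$. Since $\beta\le1/2$, $L^\alpha=1/\gamma$ and $\Gamma^\beta\le1/\gamma$, claim (3) follows.

If $M$ is covered, then $\gamma^tP^td_0\le HK$ for all $t$. Apply (3) to $f=d_0/\|d_0\|_\infty$ and substitute in (2).

If $M$ is $\eta$-balanced, the inequality $\gamma^tP^td^\pi\le d^\pi$ implies $\gamma^tP^t1\le2$. Such bounds hold everywhere by continuity. Let $\bar d=\int d^\pi\le1$, and define the Bellman flow residual
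$$f_0=(I-\gamma P)(d^\pi-\bar d)=(1-\gamma)d_0-\bar d+\gamma\bar d\,P1 .$$
The first expression gives $|f_0|\le3\eta$. The second shows that $f_0\in C^1$. Differentiating the formula for $P1$ and using $\|(DT_a)^{-1}\|\le K$ gives $\|\nabla f_0\|_1\lesssim1$.

Substitute $d^\pi=\bar d+\sum_t\gamma^tP^tf_0$ in (2). By Lemma A.1, the constant contributes $\lesssim\delta_1$. For the rest, apply (3) to $f=f_0/(3\eta)$, with $V=2$ and $G\lesssim1/\eta$. ∎

**Proof of Theorem 4.3.** The bounds are trivial if $n\le(KZ)^C$, so assume otherwise. Partition $\mathcal S$ into cubes whose side $h$ is of order $(CK\log n/n)^{1/d}$. With probability at least $1-An^{-k}$, every cube contains a sample for every action.

On this event, $\widehat T_a-T_a$ vanishes somewhere in each cube. It stays within $CKh<1/2$ of zero, so it lifts to a map $e_a:\mathcal S\to\mathbb R^d$.

Fix $s$, and let $p$ be the Taylor polynomial of degree $k-1$ of one component of $z\mapsto e_a(s+hz)$. Consider the ball of radius $\rho=4k^2\sqrt d$. At the rescaled sample points in this ball, $|p|\le CKh^k$, and every point of the ball is within $2\sqrt d$ of one of them. Markov's inequality for polynomials gives $|\nabla p|\le k^2\rho^{-1}\sup|p|$ on the ball. Hence $\sup|p|\le CKh^k+\frac12\sup|p|$.

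It follows that $|e_a|\le CKh^k$ and $\|De_a\|\le CKh^{k-1}$. Apply Theorem 4.1, and bound the error by one off the event. ∎

### A.2 The echo construction

Let $d\ge2$, $m\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1/3]$. In this subsection, $Z$ is any number at least $\max\{H,m,\log(1/\delta)\}$, and $\lesssim$ hides only powers of $Z$. Assume $\delta\le\delta_1\le\eta Z^{-C}$ for a sufficiently large $C$.

Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Given $u>0$, call $e=(e_1,\dots,e_m)$ *admissible* if each $e_i:\mathbb R^d\to[0,u]$ is smooth, $|\nabla e_i|\le\delta_1$, and its derivatives of orders up to $k$ are bounded by one. Let
$$\Phi_i(x,y)=(x+e_i(x,y),\,y).$$
A point is *even* or *odd* for $e$ if $\Phi_m\circ\dots\circ\Phi_1$ increases its first coordinate by an even or odd multiple of $u$, respectively.

**Lemma A.3.** *There are a number $u\in(0,\delta/m]$, a probability measure $\nu$ on $[0,1]^d$, known components, and $m$ disjoint boxes in $\mathcal S$ with affine coordinates in $[0,1]^d$, with the following property. Every admissible $e$ defines a $Z^C$-regular, $\eta$-balanced MDP, with maps $T^e_a$ and return $R(e)$, such that:*

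*(a) $T_a^e(s)$ is independent of $e$ outside the boxes. In the $i$-th box it depends on $e$ only through the value of $e_i$ at the coordinates of $s$. Also $\|T^e_a-T^0_a\|_{C^k}\lesssim\max_i\|e_i\|_{C^k}$.*

*(b) If the even points for $e$ and the odd points for $e'$ each have $\nu$-measure at least $0.95$, then*
$$R(e)-R(e')\ge Z^{-C}\eta\,\gamma^m\delta^{\alpha+\beta}-Z^C\delta_1 .$$

*If balance is not required, the same holds with the lower bound $Z^{-C}\gamma^m\delta^{\alpha(1+C/\log Z)}$ in (b).*

*Proof.* The state passes through disjoint boxes $B_0,\dots,B_N\subset(0,1)^d$ of equal volume, where $N=t+m+\tau$. The first $t$ steps write digits into $x$, the next $m$ apply the maps $\Phi_i$, and the last $\tau$ remove the digits.

Formulas are given in box coordinates, and $DT_a$ refers to the coordinates of $\mathcal S$. All side lengths carry a common factor $Z^{-C}$ so that the boxes fit. The policy is uniform.

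**Step 1: writing.** Let $t=\max\{2,\lceil\log(2^d/\delta)/\log\Gamma\rceil\}$ and $\gamma'=\gamma^{1-1/t}$. Starting from $\ell_0=1$, define for $1\le i\le t$
$$M_i=\lfloor L\ell_{i-1}\rfloor,\qquad\ell_i=L\ell_{i-1}/M_i\in[1,2),\qquad b_i=AM_i^{d-1},\qquad\lambda_i=\gamma'/b_i,$$
$$g_{i,j}(x)=\frac{j+1/2}{b_i}+\lambda_i\Big(x-\frac12\Big),\qquad0\le j<b_i .$$
For each $i$, the intervals $g_{i,j}([0,1])$ are disjoint. They are at distance at least $c/H$ from $\{0,1\}$, because $1-\gamma'\ge1/(2H)$ and $b_i\le C$.

For $i\le t$, give $B_i$ side lengths proportional to $(\ell_i^{1-d},\ell_i,\dots,\ell_i)$. Divide $B_{i-1}$ into $M_i^{d-1}$ *pieces* by cutting each $y$-coordinate into $M_i$ equal parts. Number the pairs (action, piece) by $j$, and map into $B_i$ by
$$(x,y)\mapsto(g_{i,j}(x),\ M_iy\bmod1).$$
Different pairs have disjoint images, and
$$DT_a=\operatorname{diag}\big(\gamma'/(AL^{d-1}),L,\dots,L\big),\qquad\det DT_a=\gamma'/A .$$
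The total contraction is $\Lambda=\prod_i\lambda_i=\Gamma^{-t}\ell_t^{d-1}/\gamma\in[c\delta,\delta]$. Set $u=\Lambda/(8m)$.

**Step 2: perturbing.** The boxes $B_t,\dots,B_{t+m}$ are congruent. For $1\le i\le m$, the box $B_{t+i-1}$ is a single piece, and every action applies $\Phi_i$ to give coordinates in $B_{t+i}$. These are the $m$ boxes in (a). On them, $\|DT_a-I\|\le C\delta_1\le\min\{L-1,1/2\}$.

**Step 3: removing digits.** Let $\Lambda_i=\lambda_t\cdots\lambda_{t-i+1}$, with $\Lambda_0=1$. Put $\tau=\lceil\log(1/\Lambda)/\log L\rceil$. For $0\le l\le\tau$, set
$$i_l=\max\{i\le t:L^l\Lambda_i\ge1\},\qquad w_l=L^l\Lambda_{i_l}.$$
Then $i_0=0$, $i_\tau=t$ and $1\le w_l\le L/\min_i\lambda_i$. The shape of $B_{t+m+l}$ is that of $B_t$ with the $x$-side multiplied by $w_l$ and the $y_1$-side divided by $w_l$.

At step $l$, let $g$ range over all compositions
$$g_{t-i_{l-1},\,\cdot}\circ\dots\circ g_{t-i_l+1,\,\cdot},$$
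with $g$ the identity if $i_l=i_{l-1}$. The pieces of $B_{t+m+l-1}$ are the disjoint sets $g([0,1])\times[0,1]^{d-1}$. On such a piece, every action applies
$$(x,y_1,y_2,\dots)\mapsto(g^{-1}(x),\,g(y_1),\,y_2,\dots).$$
Different pieces have disjoint images. The slope of $g$ is $w_l/(Lw_{l-1})\gtrsim1$, so $DT_a=\operatorname{diag}(L,L^{-1},1,\dots,1)$.

The choices of $t$ and $\tau$ give $N\lesssim1$ and
$$\gamma^N\ge c\,\gamma^m\delta^{\alpha+\beta}.\tag{4}$$

**Step 4: smoothing and reward.** Let $\kappa=Z^{-C}$ be small. On each piece, choose a smooth $q$ that vanishes within distance $2\kappa$ of the boundary and equals one at distance at least $3\kappa$, in box coordinates. Set $q=0$ elsewhere, including on $B_N$.

To define $T_a$ globally, regard its formula on each piece as a map into $\mathbb R^d$. Multiply it by a cutoff that vanishes near the boundary and equals one at distance at least $\kappa$. Extend by zero and project to $\mathcal S$. The formulas are unchanged near $\operatorname{supp}q$. Since $u\le\delta_1\le\kappa$, surviving states move from $B_i$ into $B_{i+1}$.

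On $B_N$, let $r$ be $\cos^2(4\pi m(x-\frac12))$ times a cutoff that vanishes near the boundary and equals one at distance at least $3\kappa$. Set $r=0$ elsewhere. All derivatives of $q$, $r$ and $T_a$ up to order $k$ are $\lesssim1$, and (a) holds.

**Step 5: the signal.** Choose a smooth probability density $\psi$ supported in the interior of $B_0$, with $\|\psi\|_{C^1}\lesssim1$. Require that, under $\psi$, $|x_0-\frac12|\le1/(80m)$ and $y_0$ has density at most $2$. Follow the formulas of Steps 1–3 from $\psi$, ignoring termination, and let $\nu$ be the law of the coordinates in $B_t$. This law does not depend on $e$.

Step 1 applies to $x_0$ an affine map of slope $\Lambda$. Step 2 adds a displacement $v\in[0,\Lambda/8]$, which is equivalent to replacing $x_0$ by $x_0+v/\Lambda\in[\frac14,\frac34]$. Step 3 then inverts the same affine map. The final first coordinate is therefore $x_0+v/\Lambda$.

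We check that the cutoffs rarely affect this orbit.

- Every $x$-value lies in $[\frac14,\frac34]$ or in some $g_{i,j}([0,1])$. In Step 3 it is the image of such a value under the map $g$ defining its piece. It therefore stays at distance $\gtrsim1$ from the ends of its piece.
- During Steps 1 and 2, the density of $y$ remains at most $2$. At each step, $y$ is within $3\kappa$ of a piece boundary with probability at most $C\kappa$.
- Step 3 either leaves $y_1$ unchanged or puts it at distance at least $c/H$ from $\{0,1\}$. It leaves the other $y$-coordinates unchanged.

Thus, for small enough $\kappa=Z^{-C}$, all cutoffs equal one along the orbit with probability at least $0.95$.

A displacement of $u$ changes the phase of the reward by $\pi/2$, and the initial phase has absolute value at most $\pi/20$. Write $P_e$ for the transfer operator under $e$. Under the hypotheses of (b),
$$\int rP_e^N\psi-\int rP_{e'}^N\psi\ge0.9\cos^2\frac\pi{20}-\Big(0.05+\sin^2\frac\pi{20}\Big)\ge\frac12.\tag{5}$$
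The signal collects no reward at any other time.

**Step 6: balancing.** Put $\xi=1-\gamma^{1/t}\ge1/(tH)$. Disjointness of the images gives $P_01\le1/\gamma'$, so $\gamma P_01\le1-\xi$.

The functions $P_e1$ and $P_01$ differ only on the boxes $B_{t+i}$ with $1\le i\le m$. There, $P_e1=\big(q/(1+\partial_xe_i)\big)\circ\Phi_i^{-1}$. Hence $\|(P_e-P_0)1\|_\infty\le C\delta_1/\kappa\le\xi/2$, and
$$\|(I-\gamma P_e)^{-1}\|_{L^\infty\to L^\infty}\le2/\xi .$$

Define, independently of $e$,
$$\omega=\frac{\eta\xi}{10\|\psi\|_\infty}\gtrsim\eta,\qquad d_0=\frac{1-\gamma P_01+\omega\psi}{I_0},$$
where $I_0\in[1-\gamma,2]$ normalizes the density. Its gradient is $\lesssim1$, so the MDP is $Z^C$-regular. The occupancy is
$$d^\pi=\frac{1-\gamma}{I_0}\Big[1+\gamma(I-\gamma P_e)^{-1}(P_e-P_0)1+\omega(I-\gamma P_e)^{-1}\psi\Big].\tag{6}$$

The second term in brackets has absolute value at most $Z^C\delta_1\le\eta/5$. The third lies in $[0,\eta/5]$. The ratio of the supremum to the infimum is thus at most $(1+2\eta/5)/(1-\eta/5)\le1+\eta$, which proves balance.

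Integrating (6) against $r$ and using (5) gives
$$R(e)-R(e')\ge\frac{(1-\gamma)\,\omega\,\gamma^N}{4}-Z^C\delta_1 .$$
Together with (4), this proves (b).

**Without balance.** Replace Step 1 by $t=\lceil\log(1/\delta)/\log Z\rceil$ steps between congruent cubes, in which every action applies
$$(x,y)\mapsto\big(\tfrac12+(x-\tfrac12)/Z,\ y\big).$$
Now $\lambda_i=1/Z$ and $\Lambda\in[\delta/Z,\delta]$. The image intervals are at distance at least $1/4$ from $\{0,1\}$, and $w_l\le LZ$. Steps 2–5 go through, with (4) replaced by
$$\gamma^N\gtrsim\gamma^m\delta^{\alpha(1+\log L/\log Z)}.$$
Take $d_0=\psi$. By (5), the returns differ by at least $(1-\gamma)\gamma^N/2$. ∎

### A.3 Lower bounds

In both proofs, Lemma A.3 is applied with a constant multiple of the theorem's $Z$. If its condition $\delta_1\le\eta Z^{-C}$ fails, the asserted lower bound is negative for large enough $C$. We may therefore assume that the condition holds.

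**Proof of Theorem 4.2.** Apply Lemma A.3 with $m=1$ and both error parameters equal to $\delta Z^{-C'}$. Take $e_1\equiv0$ and $e_1'\equiv u$. Every point is even for $e$ and odd for $e'$. For a large constant $C'$, part (a) bounds the $C^k$ distance by $\delta$, and part (b) gives the claimed gap. ∎

**Proof of Theorem 4.4.** Set
$$\mu=\sqrt{\log n},\quad h=(ne^\mu)^{-1/d},\quad m=\lceil\mu\rceil+2d+2,\quad\delta=ch^k,\quad\delta_1=h^{k-1},$$
and apply Lemma A.3.

Tile $\mathbb R^d$ by cubes $Q$ of side $h$. The *core* of a cube consists of its points at distance at least $h/(40d)$ from the boundary, and it occupies at least $0.95$ of the volume. By averaging over translations, we may position the tiling so that the cores have $\nu$-measure at least $0.95$.

Let $\chi_Q$ be rescaled copies of one smooth $[0,1]$-valued bump, supported inside $Q$ and equal to one at distance at least $h/(80d)$ from its boundary. For bits $\sigma_{i,Q}$, define
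$$e_i=u\sum_Q\sigma_{i,Q}\,\chi_Q .$$
For small $c$, this family is admissible and $mu\le h/(80d)$. A point in the core of $Q$ therefore stays in $\{\chi_Q=1\}$ and moves by exactly $u\sum_i\sigma_{i,Q}$.

Consider two priors. Independently for each $Q$ meeting $[0,1]^d$, the vector $(\sigma_{1,Q},\dots,\sigma_{m,Q})$ is uniform over vectors of even parity under the first prior, and of odd parity under the second. All other bits are zero.

We have $\gamma^m\ge e^{-2m/H}$ and $\theta\le C/H$. By Lemma A.3(b), every return under the first prior exceeds every return under the second by at least
$$\Delta=Z^{-C}\eta\,e^{-C\mu/H}n^{-\theta}-Z^Cn^{-(k-1)/d}.$$

The law of the sampled states and actions does not depend on the bits. By part (a), a sample in the copy of $Q$ within the $i$-th box depends only on $\sigma_{i,Q}$. Under either prior, any proper subset of the $m$ bits of a cube is uniformly distributed. The two conditional laws of the data therefore agree unless some cube is sampled in all $m$ boxes.

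At most $(3/h)^d$ cubes meet $[0,1]^d$, and each copy has volume at most $h^d$. The boxes are disjoint, so sampling all copies of a cube takes $m$ distinct samples. A union bound shows that the total variation between the two data laws is at most
$$(3/h)^d(nh^d)^m=3^de^{\mu^2+\mu-\mu m}\le3^de^{-(2d+1)}\le\frac12 .$$

Every test between the priors thus errs with probability at least $1/4$ under one of them. Thresholding an estimator midway between the two sets of returns gives such a test. Its worst-case expected error is therefore at least $\Delta/8$, which proves the bound on $\mathfrak R_n^\eta$ and hence on $\mathfrak R_n^{\rm cov}$.

The same argument with the unbalanced version of Lemma A.3, taking $\eta=1$, proves the bound on $\mathfrak R_n^{\rm all}$. ∎
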